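\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xs}{x_\star}
\newcommand{\Xs}{X_\star}
\newcommand{\nw}[1]{\|#1\|_{\mathrm{w}}}
\newcommand{\na}[1]{\|#1\|_{\mathrm{at}}}
\newcommand{\ns}[1]{\|#1\|_{\sharp}}
\newcommand{\nop}[1]{\|#1\|_{2\to\sharp}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Robust Recovery of Ill-conditioned Hankel Matrices\\ from Random Samples in Sublinear Time}
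\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of a $\mu$-incoherent rank-$r$ Hankel matrix with $n$ antidiagonals from uniformly random samples, some of which are corrupted by an adversary. Existing guarantees require at least $n$ operations, even when only logarithmically many samples are given. We give an algorithm whose cost is sublinear in $n$. Let $\nu=\mu c_s r$, where $c_s$ is the aspect ratio parameter. From a single set of $\cO(\nu^2\log n)$ samples, with an outlier fraction of the optimal order $1/\nu$, the algorithm reaches relative error $\varepsilon$ in $n^{1/2+\delta}\,\mathrm{poly}(\nu,\log(n/\varepsilon))$ operations, for any fixed $\delta>0$. With $\cO(\nu^{2^d}\log n)$ samples, the exponent $1/2$ drops to $1/(d+1)$. If each iteration receives new samples, then $\cO(\nu^{a}\log n)$ per iteration give an exponent below one for every $a>1$. The sample size, the outlier tolerance and the convergence rate do not depend on the condition number.
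\end{abstract}

\section{Introduction}

Signals made of a few damped or undamped exponentials arise in spectroscopy, array processing and system identification. If $\xs\in\CC^n$ is a sum of $r$ such exponentials and $n=n_1+n_2-1$, then the Hankel matrix
\[
\Xs=\cH\xs=\begin{bmatrix}
\xs(0)&\xs(1)&\cdots&\xs(n_2-1)\\
\xs(1)&\xs(2)&\cdots&\xs(n_2)\\
\vdots&\vdots&&\vdots\\
\xs(n_1-1)&\xs(n_1)&\cdots&\xs(n-1)
\end{bmatrix}\in\CC^{n_1\times n_2}
\]
has rank at most $r$. Robust Hankel recovery asks for a low-rank $\Xs$, given the observations
\begin{equation}\label{eq:model}
y_l=\xs(t_l)+o_l,\qquad l=1,\dots,m.
\end{equation}
The positions $t_l$ are random and are not chosen by the algorithm. The outlier vector $o$ is sparse and otherwise arbitrary.

Close frequencies or unequal amplitudes can make the condition number $\kappa$ of $\Xs$ large. Cai, Huang, Lu and You \cite{CHLY} designed Hankel Structured Newton-Like Descent (HSNLD) for this situation. It converges linearly at a rate free of $\kappa$ and costs $\cO(r^2n+rn\log n)$ operations per iteration. Its guarantee still depends on $\kappa$ through the sample size and the outlier tolerance, and it needs new samples in every iteration.

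There is also a gap in the running time. The data consist of $\mathrm{poly}(r)\log n$ numbers and the signal has $\cO(r)$ parameters, yet HSNLD and its competitors work with vectors of length $n$. This paper shows that a cost linear in $n$ is not necessary. Under weaker requirements on the sample size and the outlier fraction than those of \cite{CHLY}, the factor $n$ can be replaced by $n^{1/2+\delta}$. With polynomially more samples in the rank, it can be replaced by any positive power of $n$. The output is a short formula from which any entry can be evaluated.

\subsection{Assumptions}

We use the sampling, incoherence and sparsity model of \cite{CHLY}. Write $[n]=\{0,\dots,n-1\}$. After transposing we may assume $n_1\le n_2$.

\begin{assumption}[Uniform sampling with replacement]\label{as:samp}
The positions $\Omega=(t_1,\dots,t_m)$ are independent and uniform on $[n]$.
\end{assumption}

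By default one set of observations serves all iterations. By \emph{resampling} we mean that every iteration receives its own set, whose positions are independent of everything that came before.

\begin{assumption}[$\mu$-incoherence]\label{as:inc}
The matrix $\Xs$ has rank $r\ge1$. Every row of the factors $U,V$ in its compact singular value decomposition (SVD) $U\Sigma V^*$ has $\ell_2$-norm at most $\sqrt{\mu c_sr/n}$, where $c_s=\max\{n/n_1,n/n_2\}$.
\end{assumption}

\begin{assumption}[$\alpha$-sparsity]\label{as:out}
At most $\alpha m$ of the numbers $o_1,\dots,o_m$ are nonzero.
\end{assumption}

Here a repeated position counts as several observations. The support and the values of $o$ may depend on $\xs$ and $\Omega$, but not on the future coin flips of the algorithm.

The algorithm is given numbers $\nu\ge\max\{2,\mu c_sr\}$ and $\bar\sigma\ge\|\Xs\|_2$. HSNLD uses the same two quantities in its projection step. We assume $n\ge16\nu$, since otherwise all sample sizes below exceed $n$.

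\subsection{Notation}

Put $\beta=\sqrt{\nu/n}\le1/4$ and $\Lambda=1+\log\nu$. Let $N$ be the power of two with $4n\le N<8n$. Vectors are identified with functions on $\ZZ$ or on $\ZZ_N$ by zero padding. For $f:\ZZ_N\to\CC$ let
\[
\chi_j(t)=\exp(2\pi\imath jt/N),\qquad \hat f(j)=\sum_{t\in\ZZ_N}f(t)\overline{\chi_j(t)},\qquad \nw f=\frac1N\|\hat f\|_1 .
\]
The \emph{frequencies} of $f$ are the elements of $\supp\hat f$. Cyclic convolution is written $*$, and $f^{*q}$ is the $q$-fold convolution power. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$ are the spectral and Frobenius norms.

Costs are counted in exact arithmetic. An arithmetic operation, a comparison, an elementary function, a random index and a memory access each cost one unit. An SVD of a $D\times D$ matrix costs $\cO(D^3)$.

\subsection{Related work and contributions}

Robust-EMaC \cite{CC} is a convex program for \eqref{eq:model} with randomly located outliers. The fast non-convex methods are SAP \cite{ZW}, HSGD \cite{CCY} and HSNLD \cite{CHLY}. Table~\ref{tab} lists their guarantees as reported in \cite{CHLY}. Recently, Wu, Cai, Xu and Yang \cite{WCXY} obtained a sample size nearly linear in $r$ for a non-convex method with Gaussian measurements and no outliers. All of these methods take at least $n$ operations.

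\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Method&Samples&Outlier fraction&Cost\\
\midrule
SAP&$\nu^2r\log^2n$&$1/\nu$&$n$\\
HSGD&$(\nu^2+\nu r\kappa^3)\log n$&$1/(\nu\max\{\kappa^2,\kappa^{3/2}\sqrt r\})$&$\kappa n$\\
HSNLD&$\nu^2\kappa^4\log n$ per iteration&$1/(\nu\max\{\kappa^2,\kappa\sqrt r\})$&$n$\\
\midrule
This paper&$\nu^2\log n$ in total&$1/\nu$&$n^{1/2+\delta}$\\
This paper&$\nu^{2^d}\log n$ in total, $d\ge1$&$1/\nu$&$n^{1/(d+1)+\delta}$\\
This paper&$\nu^{a}\log n$ per iteration, $1<a<2$&$1/\nu$&$n^{1/a+\delta}$\\
\bottomrule
\end{tabular}
\caption{Guarantees up to constants, with $\nu=\mu c_sr$. Costs omit factors polynomial in $\nu$ and $\log(n/\varepsilon)$. The HSNLD row includes the condition for its initialization.}\label{tab}
\end{table}

Sublinear algorithms are known when the positions may be chosen. Examples are sparse Fourier transforms \cite{HIKP,CKPS}, their outlier-robust version by Chen and De \cite{CD}, and the approximation of positive semidefinite Hankel matrices by Kapralov, Musco and Sheth \cite{KMS}. Zou \cite{Zou} adapted a sparse Fourier transform to missing data, for on-grid $\ell_2$ approximation. Sparse Fourier transforms locate a frequency by comparing entries at prescribed offsets. Under Assumption~\ref{as:samp}, a pair at a given offset is observed only with probability $\cO(m^2/n)$.

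For random positions we borrow from cryptanalysis. Our frequency search uses the list merging of Blum, Kalai and Wasserman \cite{BKW} and Wagner \cite{Wag}, with unequal levels as in Minder and Sinclair \cite{MS}. Shortening the range before an FFT is Bleichenbacher's approach to the hidden number problem; see \cite{GLS,KF}. Producing many samples by combining a few is due to Lyubashevsky \cite{Lyu}, and Valiant \cite{Val} used powers to widen a gap between correlations. See \cite{FGKP} for parities with adversarial noise and \cite{LV} for a recent rigorous use of Wagner's tree with few samples. We need a version for arbitrary coefficients and several peaks of different heights, and we prove one below.

The outer iteration follows iterative hard thresholding \cite{BD}, with geometrically decreasing thresholds as in \cite{NNSAJ,ZW}. We often use that the convolution of two vectors of small $\ell_2$-norm has small Fourier $\ell_1$-norm. This device comes from the adaptive filtering of shift-invariant signals \cite{HJNO}.

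Our contributions are the following.
\begin{enumerate}[(i)]
\item We give what is, to our knowledge, the first algorithm for Hankel recovery from $\mathrm{poly}(\nu)\log n$ uniformly random entries whose cost is sublinear in $n$. Theorem~\ref{thm:main} gives an explicit tradeoff between samples and time.
\item The same theorem removes $\kappa$ from the sample size and the outlier tolerance of \cite{CHLY}. At the sample size $\nu^2\log n$ it also removes resampling.
\item The proof supplies two tools. One finds all large Fourier coefficients of a sparse vector under a deterministic gap condition (Theorem~\ref{thm:search}). The other bounds a Fourier $\ell_1$-type norm of each row of the error left by a truncated SVD (Lemmas~\ref{lem:space} and \ref{lem:svd}). Neither needs frequency separation, and damped or repeated modes are allowed.
\end{enumerate}

\section{Proposed method}\label{sec:method}

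Algorithm~\ref{alg}, which we call Sublinear Hankel Thresholding (SHT), stores its iterate $x_k:\ZZ_N\to\CC$ as a short list of frequencies and coefficients. The true frequencies need not lie on this grid. It uses three scales,
\begin{equation}\label{eq:scales}
\zeta_k=2^{1-k}C_1\beta^2\bar\sigma,\qquad \eta_k=\frac{\theta n\zeta_k}{\nu},\qquad \lambda_k=\frac{\theta' n\zeta_k}{\nu\Lambda^2}.
\end{equation}
The absolute constants $C_1,\theta,\theta'$ and the parameters $s_0,b,W$ are fixed in Section~\ref{sec:results}. We write $\clip_\zeta(w)$ for the point of the disc $\{|z|\le\zeta\}$ nearest to $w$.

\begin{algorithm}[h]
\caption{Sublinear Hankel Thresholding (SHT)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} observations $(t_l,y_l)$; bounds $\nu,\bar\sigma$; number of iterations $K$.
\State \textbf{Initialization:} $x_0=0$.
\For{$k=0,\dots,K-1$}
\State $g_k=\frac nm\sum_{l=1}^m\clip_{\zeta_k}\big(y_l-x_k(t_l)\big)\one_{\{t_l\}}$
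\State Find $J_k=\{j\in\ZZ_N:|\hat g_k(j)|\ge\lambda_k\}$ by the frequency search; abort if $|J_k|>s_0$.
\State $z_k=x_k+\frac1N\sum_{j\in J_k}\hat g_k(j)\chi_j$
\State $X_{k+1}=$ the part of the SVD of $\cH(z_k|_{[n]})$ with singular values above $2\eta_k$
\State $x_{k+1}=$ the combination \eqref{eq:glue} of three rows of $X_{k+1}$
\EndFor
\State \textbf{Output:} $x_K$, and $X_K$ in factored form.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Frequency search.}
The input is a sparse function $g$ on $\ZZ_N$, a threshold $\lambda>0$, a number $b>1$ and an integer $W\ge6$. Define
\begin{equation}\label{eq:gamma}
\gamma(b)=\frac1{d-1+b\,2^{1-d}},\qquad\text{where } d=\lceil\log_2b\rceil .
\end{equation}
The function $\gamma$ is continuous and decreasing. It equals $1/b$ on $(1,2]$, and $\gamma(2^d)=1/(d+1)$. Set
\[
\gamma_0=\gamma(b),\qquad \tau=b\gamma_02^{-d},\qquad q_0=\Big\lceil\frac{4b}{b-1}\Big\rceil,\qquad q=\Big\lceil\frac{\tau\log N}{\log W}\Big\rceil+q_0 .
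\]
Then $\gamma_0/2<\tau\le\gamma_0$ and $2\tau+(d-1)\gamma_0=1$.

If $N^{\gamma_0}<2^d$, then $N$ is bounded in terms of $b$ and we use an FFT. Otherwise let $R_1$ be the least power of two that is at least $N^{2\tau-\gamma_0}$. Let each of $R_2,\dots,R_d$ be the least power of two that is at least $N^{\gamma_0}$. Then $R_{d+1}=N/(R_1\cdots R_d)$ is a power of two in $[1,N^{\gamma_0}]$. Put $Q_i=R_1\cdots R_i$ and $N_i=N/Q_i$, with $Q_0=1$.

A \emph{list of level $i$} is a random pair $(f_i,u_i)$ in which $f_i$ is supported on the residue class $u_i$ modulo $Q_i$. Level zero is $(g^{*q},0)$. For $1\le i\le d$, take two independent lists $(f',u')$, $(f'',u'')$ of level $i-1$ and an independent uniform $v\in[R_i]$, and set
\begin{equation}\label{eq:merge}
u_i=u'+u''+Q_{i-1}v,\qquad f_i=R_i\,\one_{\{t\equiv u_i\bmod Q_i\}}\cdot(f'*f'').
\end{equation}
Because of its support, $|\hat f_i(j)|$ depends only on $j$ modulo $N_i$.

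Let $A_0=\lambda^{2q}$, $A_i=A_{i-1}^2/16$, $p_0=1$, $p_i=p_{i-1}^2/(2W)$ and $T=\lceil100p_d^{-1}\log N\rceil$. Start from $\mathcal K_{d+1}=\{0\}$. For $i=d,\dots,0$, the \emph{candidates} are the numbers $j+lN_{i+1}$ with $j\in\mathcal K_{i+1}$ and $l\in[R_{i+1}]$. Draw $T$ independent lists of level $i$. Let $\mathcal K_i$ consist of the candidates at which $|\hat f_i|^2\ge A_i$ for at least $p_iT/2$ of these lists, and abort if $|\mathcal K_i|>W$. The output is $\mathcal K_0$.

\medskip
\noindent\textbf{Iterative updates on $X$.}
Suppose $z_k=\sum_{j\in\Theta}c_j\chi_j$ with $|\Theta|\le D$. Then
\[
\cH(z_k|_{[n]})=\Phi_1\,\mathrm{diag}(c)\,\Phi_2^*,\qquad
\Phi_1=\big(\chi_j(i)\big)_{i\in[n_1],j\in\Theta},\quad
\Phi_2=\big(\overline{\chi_j(i)}\big)_{i\in[n_2],j\in\Theta}.
\]
The entries of $\Phi_1^*\Phi_1$ and $\Phi_2^*\Phi_2$ are geometric sums. Diagonalizing these Gram matrices gives orthonormal bases $\Phi_1G_1$ and $\Phi_2G_2$ of the two ranges. In these bases the Hankel matrix has size at most $D\times D$ and is computable from the Gram matrices. Hence $\cO(D^3)$ operations give $X_{k+1}$ in the form $\Phi_1G\Phi_2^*$. They also give the projection $P$ onto its column space in the form $\Phi_1G'\Phi_1^*$. The matrices $\Phi_1,\Phi_2$ are never written down.

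\medskip
\noindent\textbf{Iterative updates on $x$.}
Averaging along antidiagonals would destroy the short representation, so we read off three rows instead. For $i\in[n_1]$ put
\begin{equation}\label{eq:row}
z^{(i)}=\sum_{j\in\Theta}c_j\,\chi_j(-i)\,(P\Phi_1)_{ij}\,\chi_j .
\end{equation}
Since $X_{k+1}=P\,\cH(z_k|_{[n]})$, we have $z^{(i)}(i+i')=X_{k+1}(i,i')$ for $i'\in[n_2]$. Let $B=\lceil2048\log(n^3(1+\nw{z_k}/\eta_k))\rceil$ and define the smooth step
\[
S_u(t)=\sum_{l>B/2}\binom Bl\xi^l(1-\xi)^{B-l},\qquad \xi=\frac{1+\sin(2\pi(t-u)/N)}2 .
\]
It takes values in $[0,1]$ and has its frequencies in $[-B,B]$. With $i_1=0$, $i_2=\lfloor(n_1-1)/2\rfloor$ and $i_3=n_1-1$, set
\begin{equation}\label{eq:glue}
x_{k+1}=\sum_{l=1}^3\varphi_l\,z^{(i_l)},\qquad
\varphi_1=1-S_{3n/8},\quad\varphi_2=S_{3n/8}-S_{5n/8},\quad\varphi_3=S_{5n/8}.
\end{equation}
This moves each frequency by at most $B$, so the representation grows only polynomially in $k$.

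\medskip
\noindent\textbf{Initialization.}
No spectral initialization is needed. If a set contains more observations than Theorem~\ref{thm:main} requires, SHT keeps a uniformly random subset of the required size, and $m$ denotes that size.

\section{Theoretical results}\label{sec:results}

We first define the norm that measures progress. For a finite integer interval $I$, let $\omega(I)=\max\{\sqrt{|I|/n},1/\Lambda\}$. For a finitely supported $v:\ZZ\to\CC$, let
\[
\na v=\inf\Big\{\sum_{I,j}|c_{I,j}|\,\omega(I):\ v=\sum_{I,j}c_{I,j}\one_I\chi_j\Big\},\qquad
\ns v=\max\{\|v\|_\infty,\ \na v,\ \beta\|v\|_2\},
\]
where the sums are finite. The first term in $\ns v$ limits the effect of outliers, and the other two control the sampling error. The error of the $k$-th iterate is
\[
h_k=\one_{[n]}(\xs-x_k).
\]
Let $C_1\ge1$ be the constant of Lemma~\ref{lem:space}, and fix
\begin{equation}\label{eq:const}
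\theta=\frac1{70C_1^2},\qquad
\theta'=\frac{\theta^2}{16(5+\log(65/\theta^2))},\qquad
c_0=\frac{\theta^2}{12800},\qquad
s_0=\frac{48\nu\Lambda^4}{\theta'^2}.
\end{equation}

\begin{theorem}\label{thm:init}
Under Assumption~\ref{as:inc}, the starting point $x_0=0$ satisfies $\ns{h_0}\le\zeta_0$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-init}.
\end{proof}

\subsection{Frequency search}

The next theorem makes no probabilistic assumption on $g$. This matters because $g_k$ depends on the positions and on the adversary.

\begin{theorem}\label{thm:search}
Fix $b>1$ and let $W\ge6$. Suppose that $|\supp g|\le\tau W\log N/(6\log W)$. Then the frequency search has expected cost $\cO(N^{\gamma(b)}W^{C_b}\log^3N)$, where $C_b$ and the implied constant depend only on $b$. Suppose also that
\begin{equation}\label{eq:gap}
\big|\{j:|\hat g(j)|^2>\lambda^2W^{-(1-1/b)}\}\big|\le W .
\end{equation}
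Then, with probability at least $1-N^{-6}$, the output is exactly $\{j:|\hat g(j)|\ge\lambda\}$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-search}.
\end{proof}

\subsection{Partial observation}

For functions on $[n]$ write
\[
\langle f,f'\rangle_\Omega=\frac1m\sum_{l=1}^mf(t_l)\overline{f'(t_l)},\qquad
\langle f,f'\rangle_n=\frac1n\sum_{t\in[n]}f(t)\overline{f'(t)} .
\]
Let $\mathcal F_s$ be the set of functions $f=\sum c_{I,j}\one_I\chi_j$, with intervals $I\subseteq[n]$, such that $\sum|c_{I,j}|\le\sqrt s$ and $\langle f,f\rangle_n\le1$. We use two properties of $\Omega$, the second of which refers to a vector $h\in\CC^n$:
\begin{align}
|\langle f,f'\rangle_\Omega-\langle f,f'\rangle_n|&\le\theta/20&&\text{for all }f,f'\in\mathcal F_s,\label{eq:R}\\
|\langle h,\chi_j\rangle_\Omega-\langle h,\chi_j\rangle_n|&\le\theta\ns h/(4\nu)&&\text{for all }j\in\ZZ_N.\label{eq:B}
\end{align}
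Given these properties, an iteration halves the error bound. Its residual also has a spectral gap of the kind that the search needs.

\begin{theorem}\label{thm:step}
Let Assumptions~\ref{as:inc} and \ref{as:out} hold with $\alpha\le2c_0/\nu$. Suppose that \eqref{eq:R} holds for an integer $s>s_0$, that \eqref{eq:B} holds for $h=h_k$, and that $\ns{h_k}\le\zeta_k$.
\begin{enumerate}[(a)]
\item We have $|J_k|\le s_0$, and fewer than $s$ frequencies satisfy $|\hat g_k(j)|^2>\lambda_k^2s_0/s$.
\item If the search returns $J_k$, then
\[
\ns{h_{k+1}}\le\zeta_{k+1},\qquad\rank X_{k+1}\le r,\qquad\|X_{k+1}-\Xs\|_2\le2^{-k-1}\bar\sigma .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-step}.
\end{proof}

These three theorems lead to the main result.

\begin{theorem}[Recovery guarantee in sublinear time]\label{thm:main}
Fix $a>1$ and $\delta>0$, and let $\gamma$ be given by \eqref{eq:gamma}. There are constants $C,C'$, depending only on $a$ and $\delta$, with the following property. Let Assumptions~\ref{as:samp}--\ref{as:out} hold with
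\[
m\ge C\nu^a\log n\qquad\text{and}\qquad\alpha\le c_0/\nu .
\]
Suppose that either
\begin{enumerate}[(i)]
\item $a\ge2$ and one set of observations is used throughout, or
\item the observations are resampled in every iteration.
\end{enumerate}
Run SHT with the search parameters \eqref{eq:bW}. For every $K\ge1$, with probability at least $1-Kn^{-2}$,
\[
\rank X_K\le r,\qquad\|X_K-\Xs\|_2\le2^{-K}\bar\sigma,\qquad
\max_{t\in[n]}|x_K(t)-\xs(t)|\le2^{1-K}C_1\frac\nu n\bar\sigma .
\]
The expected total cost is
\[
\cO\Big(K\,\nu^{C'}\,n^{\gamma(a)+\delta}\log^3n+(K\nu\log n)^{C'}\Big),
\]
with an implied constant depending only on $a$ and $\delta$. The output $x_K$ has at most $D=\cO(\nu\Lambda^4K^3\log n)$ frequencies, so each of its entries costs $\cO(D)$ operations.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-main}.
\end{proof}

\begin{remark}
Since $X_K-\Xs$ has rank at most $2r$, we reach $\|X_K-\Xs\|_{\mathrm F}\le\varepsilon$ after $\lceil\log_2(\sqrt{2r}\,\bar\sigma/\varepsilon)\rceil$ iterations. If the accuracy is measured relative to the smallest singular value, as in \cite{CHLY}, this count contains an additive term $\log_2\kappa$. The condition number enters nowhere else.
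\end{remark}

\begin{remark}
The order $1/\nu$ of the outlier fraction cannot be improved in general, by the standard comb example (cf.\ \cite{CD}). Let $n_1=n_2$ be a multiple of $r$, and let $x$ be the indicator of the multiples of $r$. Both $x$ and $2x$ satisfy Assumption~\ref{as:inc} with $\mu=1$ and $c_s<2$. They differ in only $\lceil n/r\rceil$ positions.
\end{remark}

\begin{remark}
The exponent $C'$ is large and grows with $a$. The cost is therefore sublinear only when $\nu$ and $K$ are at most a small power of $n$. For larger $\nu$ one can compute $J_k$ by an FFT of length $N$. The proof then gives the same accuracy at cost $\cO(K(n\log n+mD+D^3))$.
\end{remark}

\section{Proofs}

We use the following elementary facts.
\begin{enumerate}[(N1)]
\item The norms $\na\cdot$ and $\ns\cdot$ are invariant under translation, reversal and complex conjugation. Also $\ns v\le\|v\|_1$.
\item If $\varphi$ is monotone on an interval $I$ with values in $[0,1]$, then multiplication by $\one_I\varphi$ increases neither $\na\cdot$ nor $\ns\cdot$.
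\item For functions on $\ZZ_N$, viewed as periodic functions on $\ZZ$,
\[
\|f\|_\infty\le\nw f\le\|f\|_2,\quad\na{\one_If}\le\omega(I)\nw f,\quad
\nw{ff'}\le\nw f\nw{f'},\quad\nw{f*f'}\le\|f\|_2\|f'\|_2 ,
\]
where $\ell_2$-norms are taken over one period.
\end{enumerate}
For (N1), the three maps permute the atoms $\one_I\chi_j$ up to phases, and $\omega(I)\le1$ when $|I|\le n$. For (N2), $\one_I\varphi$ is a nonnegative combination of indicators of intervals with total weight at most one, and $\omega$ is monotone under inclusion. Fact (N3) follows from Fourier inversion, Cauchy--Schwarz and Parseval.

If $v$ is supported in $[n]$, then only intervals $I\subseteq[n]$ are needed in $\na v$. There are finitely many such atoms, so the infimum is attained.

\subsection{Technical lemmas}

The first lemma combines incoherence with the Hankel structure.

\begin{lemma}\label{lem:space}
There is an absolute constant $C_1\ge1$ such that, under Assumption~\ref{as:inc}, every $v$ in the column space of $\Xs$ or of $\Xs^\top$ satisfies $\ns v\le C_1\beta\|v\|_2$.
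\end{lemma}
\begin{proof}
The argument does not use $n_1\le n_2$, so it suffices to treat the column space $\mathcal S\subseteq\CC^L$ of $\Xs$, where $L=n_1$. Incoherence gives $\|v\|_\infty\le\beta\|v\|_2$ on $\mathcal S$, so only $\na v$ has to be bounded. From $1\le\|U\|_{\mathrm F}^2\le L\beta^2$ we get $L\ge n/\nu\ge16$.

\emph{Step 1: shifts.} Since $\beta<1$, no coordinate vector lies in the range of $V$. So for each coordinate, $\ker\Xs$ contains a vector that is nonzero there. Hence $v\in\mathcal S$ can be written as $\Xs c$ with the last entry of $c$ equal to zero. Shifting $c$ by one place gives $v'\in\mathcal S$ with $v'(t)=v(t+1)$ for $t<L-1$. Using the first entry instead gives the opposite shift. By iteration, for every $|i|<L$ there is $v^{[i]}\in\mathcal S$ with
\[
v^{[i]}(t)=v(t+i)\qquad\text{whenever }t,\,t+i\in[L].
\]

\emph{Step 2: one scale.} For an integer $1\le T\le L/2$ let $I_T=\{t\in\ZZ:T/2\le t+1\le3T/2\}$. We claim that
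\begin{equation}\label{eq:scale}
\na{\one_{I_T}v}\le8\,\omega(I_T)\,\beta\|v\|_2\qquad(v\in\mathcal S).
\end{equation}
Let $U'$ consist of the first $L-T$ rows of $U$. After multiplying $U$ on the right by a unitary matrix, we may assume that the columns of $U'$ are orthogonal. The last $T$ rows of $U$ have total squared norm at most $T\beta^2$. So at most $2T\beta^2$ columns of $U'$ have squared norm below $1/2$.

Normalize the nonzero columns of $U'$ to obtain an orthonormal basis $\Psi$ of its range, and let $\Psi_0$ be the first $T$ rows of $\Psi$. Each of the short columns contributes at most one to $\|\Psi_0\|_{\mathrm F}^2$. The others were scaled by at most $\sqrt2$, so together they contribute at most $2T\beta^2$. Thus $\|\Psi_0\|_{\mathrm F}^2\le4T\beta^2$.

For $i\in[T]$, the vector $(v(t+i))_{t\in[L-T]}$ is a restriction of $v^{[i]}$. It therefore equals $\Psi w_i$ for some $w_i$ with $\|w_i\|_2\le\|v\|_2$. Hence
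\[
\big(v(t+i)\big)_{t,i\in[T]}=\Psi_0F,\qquad F=[w_0,\dots,w_{T-1}],\qquad\|F\|_{\mathrm F}\le\sqrt T\|v\|_2 .
\]
Sum this identity along antidiagonals. The left side gives $\varsigma v$, where $\varsigma(t)=\max\{T-|t+1-T|,0\}$. The right side gives the sum over $l$ of the convolutions of column $l$ of $\Psi_0$ with row $l$ of $F$. By (N3) and Cauchy--Schwarz,
\[
\nw{\varsigma v}\le\|\Psi_0\|_{\mathrm F}\|F\|_{\mathrm F}\le2T\beta\|v\|_2 .
\]
On $I_T$ the function $T/(2\varsigma)$ has values in $[0,1]$ and is monotone on each of two subintervals. Now (N2) and (N3) give \eqref{eq:scale}.

\emph{Step 3: summing the scales.} Let $\ell=\lfloor n/(8\nu)\rfloor$, so that $n/(16\nu)\le\ell\le L/8$. Put $w=v^{[-\ell]}$. Then $\|w\|_2^2\le\|v\|_2^2+\ell\beta^2\|w\|_2^2$ and $\ell\beta^2\le1/8$, so $\|w\|_2\le2\|v\|_2$.

Let $T_i=\lfloor L/2^i\rfloor$ for $1\le i\le i_0$, where $i_0$ is the first index with $T_{i_0}\le2\ell$. Then $i_0\le\log_2(16\nu)$ and $T_{i_0}\ge\ell$. Consecutive intervals $[T_i/2,3T_i/2]$ meet, and $3T_1/2\ge\ell+1+L/2$ because $L\ge16$. So the sets $I_{T_i}$ cover all integers in $[\ell,\ell+L/2]$. Moreover
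\[
\sum_{i\le i_0}\omega(I_{T_i})\le\sum_{i\ge1}\sqrt{2^{1-i}}+\frac{i_0}\Lambda=\cO(1).
\]
Apply \eqref{eq:scale} to $w$, restrict to disjoint subintervals by (N2), and translate back. This gives $\na{\one_{[0,L/2]}v}=\cO(\beta\|v\|_2)$. Reversing $\xs$ reverses the rows and the columns of $\Xs$, so the other half of $v$ obeys the same bound.
\end{proof}

\begin{lemma}\label{lem:svd}
Let Assumption~\ref{as:inc} hold. Let $\eta>0$, and let $e:\ZZ_N\to\CC$ satisfy $\|\hat e\|_\infty\le\eta$ and $\|e\|_2\le\beta\eta$. Let $X'$ be the part of the SVD of $Z=\Xs+\cH(e|_{[n]})$ with singular values above $2\eta$. Then $\rank X'\le r$ and $\|X'-\Xs\|_2\le3\eta$. Every row of $X'-\Xs$ has $\sharp$-norm at most $8C_1^2\beta^2\eta$.
\end{lemma}
\begin{proof}
The matrix $E=\cH(e|_{[n]})$ is a submatrix of $(e(i+i'))_{i,i'\in\ZZ_N}$, whose singular values are the numbers $|\hat e(j)|$. So $\|E\|_2\le\eta$. The first two claims follow from Weyl's inequality and $\|Z-X'\|_2\le2\eta$.

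Let $\bm X,\bm E,\bm Z$ be the Hermitian dilations of $\Xs,E,Z$; for example, $\bm E=\left[\begin{smallmatrix}0&E\\E^*&0\end{smallmatrix}\right]$. On $\CC^{n_1}\oplus\CC^{n_2}$ let $\ns\cdot$ be the larger of the $\sharp$-norms of the two blocks, and put $\nop{\bm M}=\max_{\|v\|_2=1}\ns{\bm Mv}$. Then $\nop{\bm M\bm M'}\le\nop{\bm M}\|\bm M'\|_2$. Since $\ns\cdot$ dominates $\|\cdot\|_\infty$, each row of $\bm M$ has $\ell_2$-norm at most $\nop{\bm M}$. If $\bm M$ is Hermitian, so does each column.

Put $\rho=C_1\beta$ and $\bm P=UU^*\oplus VV^*$. Lemma~\ref{lem:space} and (N1) give $\nop{\bm P}\le\rho$. The vector $Ev$ is a restriction of the convolution of $e$ with the reversal of $v$. By (N3), both $\|Ev\|_\infty$ and $\na{Ev}$ are at most $\beta\eta\|v\|_2$. The same bound holds for $\beta\|Ev\|_2$, and the same argument applies to $E^*$. Hence $\nop{\bm E}\le\rho\eta$.

Let $\bm Q$ be the spectral projection of $\bm Z$ for the eigenvalues of modulus above $2\eta$. Let $\bm G$ be the pseudoinverse of $\bm Z\bm Q$. Then $\bm Z\bm G=\bm Q$ and $\|\bm G\|_2\le1/(2\eta)$, so $\|\bm X\bm G\|_2=\|\bm Q-\bm E\bm G\|_2\le3/2$. From $\bm Q=\bm P\bm X\bm G+\bm E\bm G$ we obtain
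\[
\nop{\bm Q}\le2\rho .
\]
The dilation of $X'-\Xs$ is the Hermitian matrix
\[
\bm\Delta=\bm Z\bm Q-\bm X=\bm E\bm Q-\bm Y,\qquad\bm Y=\bm X(\bm I-\bm Q)=\bm P\bm Y .
\]
Here $\|\bm Y\|_2\le\|\bm Z(\bm I-\bm Q)\|_2+\eta\le3\eta$, so $\nop{\bm\Delta}\le4\rho\eta$.

Let $u$ be a coordinate vector. As $\bm Q$ and $\bm\Delta$ are Hermitian, $\|\bm Qu\|_2\le2\rho$ and $\|\bm\Delta u\|_2\le4\rho\eta$. Thus $\|\bm Yu\|_2\le\|\bm E\bm Qu\|_2+\|\bm\Delta u\|_2\le6\rho\eta$. Finally,
\[
\ns{\bm\Delta u}\le\nop{\bm E}\|\bm Qu\|_2+\nop{\bm P}\|\bm Yu\|_2\le8\rho^2\eta .
\]
The first $n_1$ columns of $\bm\Delta$ are the conjugated rows of $X'-\Xs$, padded with zeros.
\end{proof}

\begin{lemma}\label{lem:sample}
There is an absolute constant $C_2\ge3$ with the following property. Let Assumption~\ref{as:samp} hold and let $M=m/\log n\ge C_2$. Each of the following statements holds with probability at least $1-n^{-4}$.
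\begin{enumerate}[(a)]
\item Property \eqref{eq:R} holds with $s=\lfloor M/(C_2\log^2M)\rfloor$.
\item If $M\ge C_2\nu$, then \eqref{eq:B} holds for any one fixed $h\in\CC^n$.
\item If $M\ge C_2\nu^2$, then \eqref{eq:B} holds for all $h\in\CC^n$ simultaneously.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use the following theorem of Brugiapaglia, Dirksen, Jung and Rauhut \cite[Theorem~1.1]{BDJR}, in which $\epsilon_0,c_1,c_2>0$ are absolute constants. Let $Y_1,\dots,Y_m$ be independent copies of a random vector $Y\in\CC^p$ with $\|Y\|_\infty\le1$. Let $\mathcal T\subseteq\{c:\|c\|_1\le\sqrt s\}$ and $0<\epsilon<\epsilon_0$. If $m\ge c_1\epsilon^{-2}s\log(\mathrm ep)\log^2(s/\epsilon)$, then with probability at least $1-2\exp(-\epsilon^2m/s)$,
\[
\sup_{c\in\mathcal T}\Big|\frac1m\sum_l|\langle c,Y_l\rangle|^2-\EE|\langle c,Y\rangle|^2\Big|
\le c_2\epsilon\Big(1+\sup_{c\in\mathcal T}\EE|\langle c,Y\rangle|^2\Big).
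\]
We may assume $s\ge1$. Take $Y=(\overline{\one_I\chi_j(t)})_{I,j}$ with $t$ uniform on $[n]$, so that $p\le8n^3$. Let $\mathcal T$ be the set of coefficient vectors in the definition of $\mathcal F_s$. Fix an absolute $\epsilon<\epsilon_0$ with $8c_2\epsilon\le\theta/20$. For large $C_2$ the condition on $m$ holds, and the failure probability is at most $n^{-4}$.

The Hermitian form $\langle\cdot,\cdot\rangle_\Omega-\langle\cdot,\cdot\rangle_n$ is then at most $2c_2\epsilon$ in modulus at every pair $(f,f)$ with $f\in\mathcal F_s$. If $f,f'\in\mathcal F_s$, the four functions $(f+\imath^lf')/2$ also lie in $\mathcal F_s$. Polarization gives \eqref{eq:R}.

(b) Let $\ns h=1$. The variable $h(t)\overline{\chi_j(t)}$ is bounded by one and has second moment at most $1/\nu$. Apply Bernstein's inequality to its real and imaginary parts, with a union bound over $j$. The left side of \eqref{eq:B} is then $\cO((\nu M)^{-1/2}+M^{-1})$. This is at most $\theta/(4\nu)$ for large $C_2$.

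(c) The variable $\one_I\chi_j(t)$ has second moment $|I|/n$. By Bernstein's inequality and a union bound over all $(I,j)$, its empirical mean differs from its expectation by
\[
\cO\big(\sqrt{|I|/(nM)}+1/M\big)=\cO\big(\omega(I)/\sqrt M\big).
\]
Here we used $\sqrt M\ge\nu\ge\Lambda$. An atom times $\overline{\chi_j}$ is an atom on the same interval. So the left side of \eqref{eq:B} is $\cO(\na h/\sqrt M)$ for every $h$, which suffices for large $C_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:init} (guaranteed initialization)}\label{sec:pf-init}

\begin{proof}
Each row of $\Xs$ has $\ell_2$-norm at most $\beta\bar\sigma$. By Lemma~\ref{lem:space}, its $\sharp$-norm is at most $C_1\beta^2\bar\sigma$. Since $n_1\le n_2$, the vector $\xs$ consists of the first row followed by a segment of the last row. Now (N1) and (N2) give $\ns{h_0}\le2C_1\beta^2\bar\sigma=\zeta_0$.
\end{proof}

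\subsection{Proof of Theorem~\ref{thm:search} (frequency search)}\label{sec:pf-search}

\begin{proof}
We may assume $N^{\gamma_0}\ge2^d$. Let $\mathcal J$ be the set in \eqref{eq:gap}. Call $j$ a \emph{target} if $|\hat g(j)|\ge\lambda$; every target lies in $\mathcal J$. Call $j$ \emph{$i$-clean} if it is not congruent modulo $N_i$ to any element of $\mathcal J$. Define
\[
\Gamma_0=\lambda^{2q}W^{-q(1-1/b)},\qquad\Gamma_i=R_i\Gamma_{i-1}^2 .
\]

\emph{Step 1: $\Gamma_i\le A_ip_i/4$ for $0\le i\le d$.} The ratio $\psi_i=\Gamma_i/(A_ip_i)$ satisfies $\psi_i=32WR_i\psi_{i-1}^2$. The choice of $q$ gives
\[
\psi_0\le N^{-\tau(1-1/b)}W^{-4}\le N^{-\tau(1-1/b)}/(64W).
\]
We have $R_1\le2N^{2\tau-\gamma_0}$ and $2\tau/b=\gamma_02^{1-d}$, and $R_i\le2N^{\gamma_0}$ for $i\ge2$. Induction gives
\[
\psi_i\le N^{-\gamma_0(1-2^{i-d})}/(64W)\le1/4\qquad(1\le i\le d).
\]

\emph{Step 2: clean frequencies are small.} We show that
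\begin{equation}\label{eq:clean}
\EE|\hat f_i(j)|^2\le\Gamma_i\qquad\text{for every $i$-clean }j.
\end{equation}
This holds for $i=0$, because $\hat f_0=\hat g^{\,q}$. Let $i\ge1$. On the support of $f'*f''$ we have $t\equiv u_i$ modulo $Q_{i-1}$. There the factor $R_i\one_{\{t\equiv u_i\bmod Q_i\}}$ equals $\sum_{l\in[R_i]}\exp(-2\pi\imath l(t-u_i)/Q_i)$. Therefore
\begin{equation}\label{eq:alias}
\hat f_i(j)=\sum_{l\in[R_i]}\xi_l\exp(2\pi\imath lv/R_i),\qquad
|\xi_l|=|\hat f'(j+lN_i)|\,|\hat f''(j+lN_i)|,
\end{equation}
where the coefficients $\xi_l$ do not depend on $v$.

For any $j$, split this sum as $Y_1+Y_2$, where $Y_2$ collects the $l$ for which $j+lN_i$ is $(i-1)$-clean. The characters in $v$ are orthonormal and the two lists are independent. So the induction hypothesis gives
\begin{equation}\label{eq:Y2}
\EE|Y_2|^2\le R_i\Gamma_{i-1}^2=\Gamma_i .
\end{equation}
If $j$ is $i$-clean, then every $j+lN_i$ is $(i-1)$-clean and $Y_1=0$. This proves \eqref{eq:clean}. By Markov's inequality and Step 1,
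\begin{equation}\label{eq:false}
\PP\big(|\hat f_i(j)|^2\ge A_i\big)\le p_i/4\qquad\text{for every $i$-clean }j.
\end{equation}

\emph{Step 3: targets are often large.} We show that
\begin{equation}\label{eq:true}
\PP\big(|\hat f_i(j)|^2\ge A_i\big)\ge p_i\qquad\text{for every target }j.
\end{equation}
The case $i=0$ is clear. Let $i\ge1$. The numbers $j+lN_i$, $l\in[R_i]$, are distinct modulo $N_{i-1}$. So $Y_1$ has at most $W$ terms, and $l=0$ is one of them.

Condition on the two lists of level $i-1$, and let $\sigma^2$ be the sum of $|\xi_l|^2$ over the terms of $Y_1$. Then $\EE_v|Y_1|^2=\sigma^2$, while $|Y_1|^2\le W\sigma^2$ always. It follows that $\PP_v(|Y_1|\ge\sigma/2)\ge3/(4W)$.

By induction, $\sigma\ge|\xi_0|\ge A_{i-1}=4\sqrt{A_i}$ with probability at least $p_{i-1}^2$. Hence
\[
\PP\big(|Y_1|\ge2\sqrt{A_i}\big)\ge\frac{3p_{i-1}^2}{4W}=\frac32p_i .
\]
By \eqref{eq:Y2} and Step 1, $\PP(|Y_2|\ge\sqrt{A_i})\le p_i/4$. Subtracting proves \eqref{eq:true}.

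\emph{Step 4: correctness.} Fix a level $i$ and a residue modulo $N_i$ that is either clean or the residue of a target. By \eqref{eq:false}, \eqref{eq:true} and the Chernoff bounds, the vote among the $T$ lists misclassifies it with probability at most $\exp(-p_iT/12)\le N^{-8}$. There are at most $(d+1)N\le N^2$ pairs of a level and a residue.

Suppose that none is misclassified. By downward induction, $\mathcal K_i$ contains the residues modulo $N_i$ of all targets, and it contains only residues of elements of $\mathcal J$. In particular $|\mathcal K_i|\le W$, so the search does not abort. At level zero the vote is the exact test $|\hat g(j)|\ge\lambda$. Thus $\mathcal K_0$ is the set of targets.

\emph{Step 5: cost.} This step does not use \eqref{eq:gap}. Let $m'=|\supp g|$, so that $m'/q\le W/6$. Each of $g,g^{*2},\dots,g^{*q}$ has support of size at most
\[
\binom{m'+q}q\le\big(\mathrm e(1+W/6)\big)^q\le W^q\le N^\tau W^{q_0+1}.
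\]
So $q$ sparse convolutions produce $f_0$ at cost $\cO(qm'N^\tau W^{q_0+1}\log N)$.

In \eqref{eq:merge}, a given pair of support points of $f'$ and $f''$ has its sum in the class $u_i$ with probability $1/R_i$. The expected number of such pairs is $(\EE|\supp f_{i-1}|)^2/R_i$. By induction and the lower bounds on $R_i$, this number and $\EE|\supp f_i|$ are at most $N^{\gamma_0}W^{2^i(q_0+1)}$. To list these pairs, sort both supports by residue modulo $Q_i$. The cost is $\cO(\log N)$ per input point and per pair. One list of level $i$ takes $2^i-1$ such merges.

Now fix $j\in\mathcal K_{i+1}$. For $t=u_i+Q_it'$ we have
\[
\chi_{j+lN_{i+1}}(t)=\chi_j(t)\exp(2\pi\imath lu_i/Q_{i+1})\exp(2\pi\imath lt'/R_{i+1}).
\]
So we may sum the values of $f_i\overline{\chi_j}$ according to $t'$ modulo $R_{i+1}$ and take one FFT of length $R_{i+1}\le2N^{\gamma_0}$. This gives $|\hat f_i(j+lN_{i+1})|$ for all $l$. There are at most $(d+1)TW$ such computations, and $T=\cO(W^{2^d}\log N)$. Adding up proves the cost bound.
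\end{proof}

\subsection{Proof of Theorem~\ref{thm:step} (contraction)}\label{sec:pf-step}

\begin{proof}
Drop the index $k$ and rescale so that $\zeta=1$. Then
\[
\|h\|_\infty\le1,\qquad\|h\|_2^2\le\frac n\nu,\qquad
\eta=\frac{\theta n}\nu,\qquad\beta^2\eta^2=\frac{\theta^2n}\nu,\qquad s_0\lambda^2=\frac{48n^2}\nu .
\]
Since $\omega\ge1/\Lambda$, there is a representation
\begin{equation}\label{eq:hrep}
h=\sum c_{I,j}\one_I\chi_j,\qquad\sum|c_{I,j}|\le\Lambda,
\end{equation}
with intervals $I\subseteq[n]$. As $s>s_0\ge\nu\Lambda^2$, we have $\sqrt\nu h\in\mathcal F_s$. So \eqref{eq:R} gives $\langle h,h\rangle_\Omega\le2/\nu$.

Let $w_l=\clip_1(y_l-x(t_l))$. If $o_l=0$, then $w_l=h(t_l)$. For the other indices, at most $\alpha m$ in number, $|w_l|\le1$ and $|w_l-h(t_l)|\le2$. Therefore
\begin{equation}\label{eq:w}
\frac1m\sum_l|w_l|^2\le\frac3\nu,\qquad
\frac1m\sum_l|w_l-h(t_l)|^2\le4\alpha,\qquad
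\frac1m\sum_l|w_l-h(t_l)|\le2\alpha .
\end{equation}

\emph{Step 1: small sets of frequencies.} Let $S\subseteq\ZZ_N$ with $|S|\le s$, and let $f=\one_{[n]}\sum_{j\in S}c_j\chi_j$ with $\|c\|_2=1$. Parseval gives $\langle f,f\rangle_n\le N/n\le8$. So $f/\sqrt8\in\mathcal F_s$, and $\langle f,f\rangle_\Omega\le16$ by \eqref{eq:R}. Also
\[
\sum_{j\in S}\overline{c_j}\,\hat g(j)=\frac nm\sum_lw_l\overline{f(t_l)},\qquad
\sum_{j\in S}\overline{c_j}\,\hat h(j)=n\langle h,f\rangle_n .
\]
Apply Cauchy--Schwarz, \eqref{eq:w} and \eqref{eq:R}, and maximize over $c$. Since $\alpha\nu\le\theta^2/6400$, we get
\begin{align}
\sum_{j\in S}|\hat g(j)|^2&\le\frac{48n^2}\nu=s_0\lambda^2,\label{eq:sieve}\\
\Big(\sum_{j\in S}|\hat g(j)-\hat h(j)|^2\Big)^{1/2}&\le\frac{\sqrt8\,\theta n}{20\sqrt\nu}+8n\sqrt\alpha\le\frac{\theta n}{4\sqrt\nu}.\label{eq:dev}
\end{align}
Part (a) follows from \eqref{eq:sieve}, applied to sets of sizes $\lfloor s_0\rfloor+1\le s$ and $s$.

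\emph{Step 2: the error of $z$ in the Fourier supremum norm.} Define
\[
e=\frac1N\sum_{j\in J}\hat g(j)\chi_j-h\qquad\text{on }\ZZ_N .
\]
Then $z=\xs+e$ on $[n]$. We have $\hat e=\hat g-\hat h$ on $J$. Outside $J$ we have $\hat e=-\hat h$ and $|\hat g|<\lambda$. By \eqref{eq:B} and \eqref{eq:w},
\[
\|\hat e\|_\infty\le\lambda+\|\hat g-\hat h\|_\infty\le\lambda+\frac{\theta n}{4\nu}+2\alpha n\le\eta .
\]

\emph{Step 3: the error of $z$ in $\ell_2$.} Let $J'=\{j:|\hat h(j)|\ge2\lambda\}$. Parseval gives $|J'|\le2n^2/(\nu\lambda^2)\le s_0$. On $J'\setminus J$ we have $|\hat h|\le2|\hat g-\hat h|$. Using \eqref{eq:dev} for $J$ and for $J'$ gives
\begin{equation}\label{eq:head}
\frac1N\sum_{j\in J\cup J'}|\hat e(j)|^2\le\frac{5\theta^2n^2}{16\nu N}\le\frac{\theta^2n}{2\nu}.
\end{equation}

For the other frequencies, put $D_0=\lceil64\nu\Lambda^2/\theta^2\rceil$. The transform of an atom $\one_I\chi_j$ has modulus at most $n$ at $j$, and at most $N/(2u)$ at cyclic distance $u\ge1$ from $j$. Its part within distance $D_0$ of $j$ thus has $\ell_1$-norm at most $N(2+\log D_0)$. The rest has squared $\ell_2$-norm at most $N^2/(2D_0)$. By \eqref{eq:hrep}, $\hat h=F_1+F_2$ with
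\[
\|F_1\|_1\le\Lambda N(2+\log D_0),\qquad\|F_2\|_2^2\le\frac{\Lambda^2N^2}{2D_0}.
\]
Pointwise, $\min\{|\hat h|,2\lambda\}^2\le4\lambda|F_1|+2|F_2|^2$. Also $2+\log D_0\le(5+\log(65/\theta^2))\Lambda$. The choice of $\theta'$ in \eqref{eq:const} now gives
\[
\frac1N\sum_{j\notin J\cup J'}|\hat e(j)|^2\le4\lambda\Lambda(2+\log D_0)+\frac{\Lambda^2N}{D_0}
\le\frac{\theta^2n}{4\nu}+\frac{\theta^2n}{8\nu}.
\]
Together with \eqref{eq:head}, this shows $\|e\|_2\le\beta\eta$.

Lemma~\ref{lem:svd} therefore applies. It gives $\rank X_{k+1}\le r$ and, in the original scale,
\[
\|X_{k+1}-\Xs\|_2\le3\eta_k=6C_1\theta\,2^{-k}\bar\sigma\le2^{-k-1}\bar\sigma .
\]

\emph{Step 4: combining the rows.} Since $\varphi_1+\varphi_2+\varphi_3=1$,
\[
h_{k+1}=\sum_{l=1}^3\one_{[n]}\varphi_l\,(\xs-z^{(i_l)}).
\]
On the window $I_l=i_l+[n_2]$, the function $\xs-z^{(i_l)}$ is a translated row of $\Xs-X_{k+1}$. Both steps $S_u$ are nondecreasing on $[n]$, because $|t-u|\le n\le N/4$ there. So $\varphi_1$ and $\varphi_3$ are monotone, and $\varphi_2$ is a difference of two monotone functions with values in $[0,1]$. By (N2) and Lemma~\ref{lem:svd}, the parts of the three terms inside their windows have total $\sharp$-norm at most $32C_1^2\beta^2\eta$.

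It remains to bound the parts outside the windows. As $n_1\le n_2$ and $n\ge32$, the three windows contain the integers of
\[
[0,7n/16],\qquad[5n/16,11n/16],\qquad[9n/16,n-1],
\]
respectively. If $n/16\le|t-u|\le n$, then $|\xi-1/2|\ge1/64$ in the definition of $S_u$. Hoeffding's inequality then puts $S_u(t)$ within $\exp(-B/2048)$ of $0$ if $t<u$, and of $1$ if $t>u$. Hence
\[
|\varphi_l|\le\exp(-B/2048)\le\frac{\eta}{n^3(\eta+\nw z)}\qquad\text{on }[n]\setminus I_l .
\]
In \eqref{eq:row} we have $|(P\Phi_1)_{ij}|\le\sqrt n$, so
\begin{equation}\label{eq:roww}
\nw{z^{(i)}}\le\sqrt n\,\nw z .
\end{equation}
Also $\|\xs\|_\infty\le\nw z+\|e\|_2\le\nw z+\eta$. Thus $|\xs-z^{(i_l)}|\le2\sqrt n(\eta+\nw z)$ on $[n]$. The part of each term outside its window has $\ell_1$-norm at most $2n^{-3/2}\eta\le\beta^2\eta$. By (N1),
\[
\ns{h_{k+1}}\le35C_1^2\beta^2\eta=35C_1^2\theta=\tfrac12 ,
\]
which is $\zeta_{k+1}$ in the present scale.
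\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (recovery guarantee)}\label{sec:pf-main}

\begin{proof}
\emph{Subsampling.} SHT keeps $m=\lceil C\nu^a\log n\rceil$ observations from each set. Their positions are still independent and uniform. The number of outliers among them is hypergeometric with mean at most $c_0m/\nu$. By the Chernoff bound, it exceeds $2c_0m/\nu$ with probability at most $\exp(-c_0m/(3\nu))$. This is at most $n^{-4}$ for large $C$.

\emph{Parameters.} Let $M=m/\log n$ and $s=\lfloor M/(C_2\log^2M)\rfloor$. By continuity of $\gamma$ we can fix
\begin{equation}\label{eq:bW}
b\in(1,a)\ \text{ with }\ \gamma(b)\le\gamma(a)+\delta,\qquad W=\lceil12\tau^{-1}M\log M\rceil ,
\end{equation}
where $\tau$ is defined from $b$ as in Section~\ref{sec:method}. Since $M\ge C$, we may make $M$ as large as we like in terms of $a$ and $b$. Then $6\le W\le M^2$, so
\[
|\supp g_k|\le M\log n\le\frac{\tau W\log N}{6\log W}.
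\]
This is the support condition of Theorem~\ref{thm:search}. Since $\nu\le M^{1/a}$,
\[
\frac{s_0W}s=\cO\big(M^{1/a}\log^7M\big).
\]
For large $M$ this is at most $M^{1/b}\le W^{1/b}$. Hence
\begin{equation}\label{eq:param}
s_0/s\le W^{-(1-1/b)}\qquad\text{and}\qquad s_0<s\le W .
\end{equation}

\emph{Convergence.} We show $\ns{h_k}\le\zeta_k$ by induction. Theorem~\ref{thm:init} gives the case $k=0$. In case (i), parts (a) and (c) of Lemma~\ref{lem:sample} give \eqref{eq:R}, and \eqref{eq:B} for all $h$ at once. So the dependence of $h_k$ on the observations does no harm. In case (ii), the positions of iteration $k$ are independent of $h_k$. We condition on the past and use parts (a) and (b) of the lemma.

In either case, Theorem~\ref{thm:step}(a) and \eqref{eq:param} show that $|J_k|\le s_0$ and that $g_k$ satisfies \eqref{eq:gap}. The search uses new coin flips, so by Theorem~\ref{thm:search} it returns $J_k$ except with probability $N^{-6}$. Theorem~\ref{thm:step}(b) then completes the induction step and gives the bounds on $X_{k+1}$. Each iteration adds at most $3n^{-4}+N^{-6}\le n^{-2}$ to the failure probability. The entrywise bound is $\|h_K\|_\infty\le\zeta_K$.

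\emph{Size of the iterates.} The following bounds hold on every run until it ends or aborts. As $|\varphi_l|\le1$ on $\ZZ_N$, (N3) gives $\nw{\varphi_l}\le\sqrt N$. With \eqref{eq:roww} and $\|\hat g_k\|_\infty\le n\zeta_k$, this yields
\[
\nw{x_{k+1}}\le9n\nw{z_k},\qquad\nw{z_k}\le\nw{x_k}+n\zeta_k .
\]
By induction, $\nw{z_k}\le(19n)^{k+1}\zeta_k$. Since $\eta_k\ge\theta\zeta_k$, every iteration has $B=\cO(K\log n)$. Every frequency of every $x_k$ or $z_k$ is thus within distance $\cO(K^2\log n)$ of one of the at most $Ks_0$ frequencies accepted from the searches. So there are at most $D=\cO(s_0K^3\log n)$ of them, and we may take $D\ge B$.

\emph{Cost.} Computing $g_k$ and the values $\hat g_k(j)$ for $j\in J_k$ costs $\cO(mD)$. The truncated SVD and the functions \eqref{eq:row} cost $\cO(D^3)$. The coefficients of the steps $S_u$ and the products in \eqref{eq:glue} also cost $\cO(D^3)$. Finally $W=\cO(\nu^a\Lambda)$, so by Theorem~\ref{thm:search} one search has expected cost $\cO(\nu^{C'}n^{\gamma(a)+\delta}\log^3n)$. Summing over $K$ iterations finishes the proof.
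\end{proof}

\section{Conclusion}

An incoherent low-rank Hankel matrix can be recovered from uniformly random, adversarially corrupted samples in time sublinear in the signal length, whatever its condition number. One set of $\cO(\nu^2\log n)$ samples gives the exponent $1/2+\delta$, and larger powers of $\nu$ bring the exponent arbitrarily close to zero. The result is asymptotic: we report no numerical experiments and claim no speedup at the problem sizes tested in \cite{CHLY}. We do not know whether resampling can be avoided for $1<a<2$, or whether the exponent $\gamma(a)$ can be lowered.

\end{document}
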